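\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\numberwithin{equation}{section}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\title{The critical depth of Che's approximation for trees of LRU caches with Shot Noise request processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leonardi and Torrisi justified Che's approximation for one Least Recently Used (LRU) cache under the Shot Noise Model (SNM), and described how to apply it, level by level, to networks of caches. We determine how many levels the approximation can bear in the worst case. We consider $d$-ary trees, contents with a finite life-span and an integrable peak request rate, and characteristic times in a fixed compact subset of $(0,\infty)$, so that all cache sizes have the same order $C$.

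For $d\geq2$, the approximation is asymptotically exact, uniformly over such trees, up to depth $\sqrt{\log_dC}-O(1)$. Our main result is a matching lower bound. For the rectangular popularity profile, with demand volumes bounded away from zero, we construct trees of depth $(1+o(1))\sqrt{\log_dC}$, with tuned cache sizes and content arrival rate, in which the ``hit'' probability of the root is mispredicted by at least $1/(4d)-o(1)$. For caches in series the worst-case depth is of order $\log C$. Finally, for any prescribed factor we give an SNM and a tree of depth $O(\log C)$ whose load on the repository is mispredicted by that factor for a positive fraction of the arrival rates in a range $[\Lambda,2\Lambda]$.
\end{abstract}

\section{Introduction}

Content delivery systems often arrange their caches in layers, with each layer serving the requests that the previous one could not. Exact formulas for such systems are out of reach, and much of their analysis rests on an idea of Fagin \cite{fagin} and of Che, Tung and Wang \cite{che}. The random time after which a Least Recently Used (LRU) cache drops an unrequested content is replaced by a constant, the characteristic time. In a tree, these constants are computed one level after the other, starting from the leaves.

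For one cache the method is well understood. Fricker, Robert and Roberts \cite{fricker} explained its accuracy for independent requests, and Jiang, Nain and Towsley \cite{jiang} proved convergence, with rates, for independent stationary request processes. For the Shot Noise Model (SNM) of \cite{traverso}, Leonardi and Torrisi \cite{LT} proved limit theorems for the eviction time and a non-asymptotic bound on the error in the ``hit'' probability. Olmos, Graham and Simonian \cite{olmos} then showed, under a smoothness condition, that this error is $O(1/C)$ when the cache size $C$ and the arrival rate of new contents grow in proportion.

Much less is known about networks. The papers \cite{berger,bianchi,fofack} analyze networks of caches governed by timers. Section 4 of \cite{LT} does so for two caches in series under the SNM, and Remark 5 there outlines the extension to trees, pointing to the computational cost as the obstacle. Whether the timer network is close to the LRU network has been examined by simulation, see e.g.\ \cite{garetto,martina}. We know of no published result on how this accuracy depends on the depth.

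In this paper we show that there is a second obstacle, which remains even if the timer network is solved exactly. Under the assumptions of Section \ref{sec:snm}, the single-cache justification extends to $d$-ary trees, $d\geq 2$, of depth $\sqrt{\log_dC}-O(1)$ (Proposition \ref{prop:upper}). It does not extend to depth $\sqrt{\log_dC}+O((\log\log C)^4)$, even for the traffic used in the numerical section of \cite{LT}, namely a rectangular profile with Pareto volumes (Proposition \ref{prop:lower}). For caches in series the worst-case depth is of order $\log C$ (Proposition \ref{prop:line}). These counterexamples tune both the cache sizes and the arrival rate. With a specially designed SNM and a tree of depth $O(\log C)$, the rate need not be tuned and the error can be an arbitrarily large factor (Proposition \ref{prop:robust}).

\section{System description and motivations}

We consider a complete $d$-ary tree of LRU caches with $K$ levels, where $d\geq1$ is fixed. The case $d=1$ is that of caches in series. The leaves form level $1$ and the root forms level $K$. A cache of level $k$ holds $C_k$ contents and has
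\[
n_k:=d^{k-1}
\]
leaves in its subtree. Requests enter at the leaves. A request that produces a miss is passed at once to the parent, or by the root to the repository, and the content is stored in every cache that the request visits. Thus a request produces a ``hit'' at a cache of level $k$ if and only if the same content was requested there before, and fewer than $C_k$ distinct other contents have been requested there since its last request.

Depth matters for the following reason. Under the SNM a content becomes available to all leaves at the same moment. A cache of level $k$ therefore sees the first request for it within a time of order $1/n_k$, and the later misses can be synchronized almost as precisely. A small change in the eviction time at level $k$ may then change the miss rate, and with it the next eviction time, by about $n_k$ times as much. The product of these gains is about $d^{K^2/2}$. It lifts fluctuations of relative size $C^{-1/2}$ to order one when $K\approx\sqrt{\log_dC}$.

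To prove the lower bounds we do not follow these fluctuations through the network. We use Le Cam's two-point method from statistics (see e.g.\ \cite{tsybakov}): we find two arrival rates that the LRU network cannot tell apart, but for which Che's approximation makes very different predictions.

\section{Shot Noise Model and analysis of cache trees}\label{sec:snm}

Contents are born at the points $\xi_m$ of a Poisson process on $\R$ with intensity $\lambda$, and carry independent marks $Z_m$ distributed as $Z$. Given the births and the marks, the requests for content $m$ at each leaf form a Poisson process with intensity $h(t-\xi_m,Z_m)$, independently over leaves and contents. We assume throughout that, for some $L<\infty$ and some measurable $h^*$,
\begin{equation}\label{eq:H}
0\leq h(t,z)\leq h^*(z)\ind_{[0,L]}(t),\qquad \bar h:=\EE[h^*(Z)]<\infty,\qquad
q:=\EE\big[1-\mathrm e^{-\int h(t,Z)\,\mathrm dt}\big]>0 .
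\end{equation}
We write $V:=\EE\int h(t,Z)\,\mathrm dt$ for the mean number of requests for a content at a leaf.

\subsection{Formal definition of the performance indices}

Add to the system an independent tagged content born at time $0$, and let $\mu_k$ be the mean number of misses it produces at a given cache of level $k$. By the Slivnyak--Mecke theorem \cite{daley}, $\lambda\mu_k$ is the miss rate of that cache. In particular, $\lambda\mu_K$ is the load on the repository. With $\mu_0:=V/d$, the ``hit'' probability at level $k$ is
\[
p_k:=1-\frac{\mu_k}{d\mu_{k-1}} .
\]
The eviction time $T_k$ is the least $\tau$ such that $C_k$ distinct contents are requested at a given cache of level $k$ during $(0,\tau]$, in the system without the tagged content.

\subsection{Che's approximation in a tree}

Consider one content born at time $0$, so that times are ages. To each cache $v$, of level $k$, we attach a set $\cA_v$ of \emph{ideal requests} and a set $\cM_v$ of \emph{ideal misses}. At a leaf, $\cA_v$ is the set of requests. At any other cache, it is the union of the sets $\cM_{v'}$ of its children. The \emph{gap} of $x\in\cA_v$ is its distance from the previous point of $\cA_v$, and is $+\infty$ for the first point. We put
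\begin{equation}\label{eq:che}
\begin{gathered}
g_k(\tau):=\EE\big[\mathrm{Leb}(\cA_v+[0,\tau])\big]=\EE\sum_{x\in\cA_v}\min\{\tau,\mathrm{gap}(x)\},\\
\lambda g_k(t_k)=C_k,\qquad \cM_v:=\{x\in\cA_v:\ \mathrm{gap}(x)>t_k\}.
\end{gathered}
\end{equation}
The function $g_k$ is continuous and concave, with $g_k(0)=0$. The first request in a subtree is a miss at all levels of that subtree, and so
\begin{equation}\label{eq:slope}
g_k(\tau)\leq L+\tau,\qquad g_k(\tau')-g_k(\tau)\geq q(\tau'-\tau)\quad(\tau'\geq\tau).
\end{equation}
Hence \eqref{eq:che} defines the characteristic times $t_1,\dots,t_K$ recursively, and $qt_k\leq C_k/\lambda\leq L+t_k$. The function $g_1$ is the function $g$ of \cite{LT}, and the rule defining $\cM_v$ is the one used in Section 4 of that paper. No further approximation is made.

Che's predictions are $\hat\mu_k:=\EE[\#\cM_v]$ and $\hat p_k:=1-\hat\mu_k/(d\hat\mu_{k-1})$, with $\hat\mu_0:=\mu_0$. Since $q\leq\mu_k\leq d\mu_{k-1}$ for $k\geq1$, and likewise for $\hat\mu$, we have
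\begin{equation}\label{eq:ptomu}
|p_k-\hat p_k|\leq\frac2q\max_{j\leq k}|\mu_j-\hat\mu_j| .
\end{equation}
The same inequality compares the true indices at two values of $\lambda$.

\subsection{The critical depth}

We first state how far the approximation can be justified.

\begin{Proposition}\label{prop:upper}
Assume \eqref{eq:H}, and fix $d\geq1$ and $0<t_-<t_+$. There is a constant $D$ with the following property. Let $\lambda\geq3$, and let $C_1,\dots,C_K$ be any sizes such that $t_1,\dots,t_K\in[t_-,t_+]$. If
\[
\varepsilon:=D^{K+1}d^{K(K-1)/2}\sqrt{\frac{\log\lambda}{\lambda}}\leq1,
\]
then, for all $k\leq K$,
\[
|\mu_k-\hat\mu_k|\leq\varepsilon,\qquad|p_k-\hat p_k|\leq\varepsilon,\qquad\PP(|T_k-t_k|>\varepsilon)\leq\lambda^{-2}.
\]
\end{Proposition}

Here every $C_k$ is of order $\lambda$. For $d\geq2$ we have $\varepsilon\to0$, as $\lambda\to\infty$, whenever $K\leq\sqrt{\log_d\lambda}-\log_dD-1$. For $d=1$ it suffices that $K\leq\log\lambda/(3\log D)$. Our main result shows that the first range is sharp, including the leading constant. We take the life-span as the unit of time.

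\begin{Proposition}\label{prop:lower}
Let $d\geq2$ and $h(t,z)=z\ind_{[0,1]}(t)$, where $a:=\operatorname{ess\,inf}Z>0$ and $\EE[Z]<\infty$. For every large $\Lambda$ there are a depth
\[
K=\sqrt{\log_d\Lambda}+O\big((\log\log\Lambda)^4\big),
\]
integer sizes $C_1,\dots,C_K\in[\Lambda/2,4\Lambda]$ and two rates $\lambda_0,\lambda_1\in[\Lambda,1.1\Lambda]$ with the following properties. At both rates, all the $t_k$ lie in $[1/2,4/q]$. As $\Lambda\to\infty$, each of the inequalities
\[
|p_K-\hat p_K|\geq\frac1{4d}-o(1),\qquad
|\mu_{K-1}-\hat\mu_{K-1}|\geq\frac12-o(1),\qquad
\PP\Big(|T_K-t_K|>\frac13\Big)\geq\frac12-o(1)
\]
holds for at least one of the two rates.
\end{Proposition}

\noindent{\bf Remark 1.} The traffic model in Proposition \ref{prop:lower} is fixed in advance, and only the sizes and the rates are constructed. In a binary tree, the predicted ``hit'' probability of the root tends to $1/2$ at $\lambda_0$ and to $3/4$ at $\lambda_1$, while the true values differ by $o(1)$. The statement is asymptotic and concerns the worst case. We make no claim about typical sizes, or about trees whose caches are all equal.

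\medskip
The lower bounds use two general lemmas.

\begin{Lemma}\label{lem:tv}
Fix the sizes and let $\lambda\leq\lambda'$. The contents born in an interval of length $W$ under the two rates can be coupled, together with their requests, so that they coincide except with probability at most $(\lambda'-\lambda)\sqrt{W/\lambda}$. The misses at level $k$ during $[0,s]$ are determined by the contents born in $[-(k+1)L,s]$. Consequently
\begin{align*}
|\mu_k(\lambda)-\mu_k(\lambda')|&\leq n_kV(\lambda'-\lambda)\sqrt{(k+2)L/\lambda},\\
|\PP_\lambda(T_k\leq s)-\PP_{\lambda'}(T_k\leq s)|&\leq(\lambda'-\lambda)\sqrt{(kL+s)/\lambda}.
\end{align*}
\end{Lemma}

\begin{Lemma}\label{lem:cont}
For fixed sizes and fixed $\tau$, both $g_k(\tau)$ and $t_k$ are continuous functions of $\lambda$.
\end{Lemma}

\pf{Lemma \ref{lem:tv}}
The relative entropy of the Poisson law of mean $\lambda'W$ with respect to that of mean $\lambda W$ is at most $(\lambda'-\lambda)^2W/\lambda$. Pinsker's inequality gives the coupling of the numbers of contents, and given this number the contents have the same law under both rates.

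Two requests for a content are at most $L$ apart. So the outcome of a request at time $u$ at a cache is determined by the requests at that cache during $[u-L,u]$. Descending the tree gives the second assertion. The inequalities follow, because the tagged content is independent of the coupling and has on average $n_kV$ requests in the subtree.
\eop

\pf{Lemma \ref{lem:cont}}
Suppose that $t_1,\dots,t_{k-1}$ are continuous at $\lambda$. Almost surely a content has finitely many requests, no two of which are at distance exactly $t_j(\lambda)$, $j<k$. Then $\cA_v$ does not change when the rate is close enough to $\lambda$. Bounded convergence gives the continuity of $g_k(\tau)$, and \eqref{eq:slope} gives that of $t_k$.
\eop

\subsection{Error estimate below the critical depth}

As in the single-cache arguments of \cite{jiang,LT}, we enclose each LRU cache between two timers. In addition, we keep track of the contents on which the two timers disagree.

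\pf{Proposition \ref{prop:upper}}
We take $D\geq2$ large, in terms of the model, $d$ and $t_\pm$ only. Set
\[
\delta_1:=D\sqrt{\log\lambda/\lambda},\qquad\delta_{k+1}:=Dn_k\delta_k .
\]
Then $\delta_{K+1}=\varepsilon\leq1$. Hence $\delta_k\leq1/D\leq t_-/2$ for $k\leq K$, and $Kn_K\leq\sqrt\lambda$.

\emph{Critical contents.} Call a content \emph{critical} for $v$ if, for some cache $w$ in the subtree of $v$ (including $v$), of level $j$ say, some point of $\cA_w$ has its gap in $[t_j-\delta_j,t_j+\delta_j]$.

Fix $w$, and consider the ages $x\in[0,L]$ whose distance from the last point of $\cA_w$ before $x$ lies in this range. They are covered by at most $2L/t_-$ intervals of length $2\delta_j$. Whether $x$ is such an age depends only on the requests before $x$. Given $Z$, the requests in the subtree of $w$ have intensity at most $n_jh^*(Z)$. So the mean number of requests at such ages is at most $Bn_j\delta_j$, where $B:=4L\bar h/t_-$. Summing over $w$, the probability $e_k$ of being critical for a cache of level $k$ satisfies
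\begin{equation}\label{eq:ek}
e_k\leq\sum_{j\leq k}d^{k-j}Bn_j\delta_j\leq2Bn_k\delta_k=2B\delta_{k+1}/D .
\end{equation}
Call a content \emph{spoiled} at $v$ if it is critical for a child of $v$. If $v$ has level $k$, this has probability at most $2dB\delta_k/D$.

\emph{Concentration.} Let $U$ be an open time interval of length $\tau\leq2t_+$. Among the untagged contents, let $X_v^-(U)$ count those that are not spoiled at $v$ and have an ideal request at $v$ during $U$. Let $X_v^+(U)$ count, in addition, the spoiled ones whose life $[\xi_m,\xi_m+L]$ meets $U$. Both variables are Poisson. Their means are at most $\lambda(L+2t_+)$, and differ from $\lambda g_k(\tau)$ by at most
\[
\lambda(L+2t_+)\,2dB\delta_k/D\leq\lambda q\delta_k/8 .
\]
We also have $2\leq\lambda q\delta_k/8$. By \eqref{eq:slope} and the Chernoff bound for the Poisson law, each of the inequalities
\[
X_v^-(U)\geq C_k\quad\text{if }\tau=t_k+\delta_k/2,\qquad\quad
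X_v^+(U)\leq C_k-2\quad\text{if }\tau=t_k-\delta_k/2
\]
fails with probability at most $\exp(-c\lambda\delta_k^2)\leq\lambda^{-cD^2}$, where $c>0$ does not depend on $D$.

Put $W:=(K+1)L+2t_+$. Let $\cG$ be the event that these inequalities hold for all $v$ and all such $U$ with left endpoint in $(\delta_k/2)\mathbb Z\cap[-W-1,W+1]$. There are $O(\lambda^{3/2})$ conditions, so $\PP(\cG^c)\leq\lambda^{-2}$. On $\cG$, by monotonicity in $U$, every open interval $U\subset[-W,W]$ satisfies
\begin{equation}\label{eq:G}
X_v^-(U)\geq C_k\quad\text{if }|U|\geq t_k+\delta_k,\qquad\quad
X_v^+(U)\leq C_k-2\quad\text{if }|U|\leq t_k-\delta_k .
\end{equation}

\emph{Induction on the level.} We claim that on $\cG$, with or without the tagged content, every content that is not critical for $v$ has the same true and ideal misses at $v$ during $[-W+kL,W]$.

By the claim for the children, or trivially if $k=1$, the contents not spoiled at $v$ have the same true and ideal requests at $v$ during $[-W+(k-1)L,W]$. So the number of distinct contents requested at $v$ during a subinterval $U$ of this range lies between $X_v^-(U)$ and $X_v^+(U)+1$. By \eqref{eq:G}, a request at $v$ during $[-W+kL,W]$ is a ``hit'' if its true gap is at most $t_k-\delta_k$, and a miss if that gap is at least $t_k+\delta_k$. For a non-critical content one of these cases occurs, and the true and ideal gaps agree. This proves the claim. The same counting gives $|T_k-t_k|\leq\delta_k$ on $\cG$.

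On $\cG$ the true misses of the tagged content at $v$ are at least $t_-/2$ apart, and so are its ideal misses. The event $\cG$ is independent of the tagged content. Hence, by \eqref{eq:ek},
\[
|\mu_k-\hat\mu_k|\leq(1+2L/t_-)e_k+n_kV\lambda^{-2}\leq q\varepsilon/2 .
\]
We conclude by \eqref{eq:ptomu}.
\eop

\subsection{Failure above the critical depth}

In this subsection the model is that of Proposition \ref{prop:lower}, $\Lambda\to\infty$, and implied constants depend only on $d$ and the law of $Z$. Until the last step of the proof, all requests and misses are ideal. Put
\[
N:=\sqrt{\log_d\Lambda},\qquad\ell:=\log N .
\]
All the levels we use are at most $2N$. Let $J$ be the first level with $n_J\geq\ell^3$, and set
\[
n:=n_J,\qquad\rho:=\EE[Z\mathrm e^{-nZ}]=\mathrm e^{-(a+o(1))n}.
\]
Thus $\rho$ tends to zero faster than any power of $1/N$, while $\log(1/\rho)=O(\ell^3)$. Let $k_1$ and $k_2$ be the first levels with $n_{k_1}\geq\rho^{-1/3}$ and $n_{k_2}\geq\rho^{-9/8}$, so that $J<k_1<k_2=O(\ell^3)$. For $k\geq k_1$ put
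\[
w_k:=\rho^{-7/8}/n_{\max\{k,k_2\}} .
\]
In particular, $\rho^{1/4}/d\leq w_{k_1}=w_{k_2}\leq\rho^{1/4}$.

We say that the characteristic times \emph{follow the schedule up to level $k$} if, for all $j\leq k$,
\[
\begin{cases}
t_j\geq1&\text{if }j\leq J,\\
0.7\leq t_j\leq0.9&\text{if }J<j\leq k_2\text{ and }j\neq k_1,\\
w_j\leq1-t_j\leq2w_j&\text{if }j=k_1\text{ or }j>k_2.
\end{cases}
\]
In that case, for $k\geq k_1$, we put $u_k:=\min_{J<j\leq k}(1-t_j)$. Since $d\geq2$, the minimum is attained at $j=k_1$ if $k\leq k_2$, and at $j=k$ otherwise. So $u_k\in[w_k,2w_k]$.

Call a miss \emph{late} if its age exceeds $1/2$. A cache with characteristic time at least $1/2$ has at most one late miss, and every miss other than the first request of its subtree is late. Let $m_k(z)$ be the probability that a given cache of level $k$ has a late miss, given $Z=z$.

The next lemma shows that the gain of level $k$ is about $d\rho n_k$.

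\begin{Lemma}\label{lem:gain}
Suppose that the schedule is followed up to a level $k\in[J,2N]$. The following estimates hold uniformly in $k$, in the characteristic times and in $z\geq a$.

$(i)$ $m_k(z)\leq\rho^{1/9}$, and $g_{k+1}(\tau)=\tau+o(1)$ for $0\leq\tau\leq1$.

$(ii)$ If $k\geq k_1$, then $m_k(z)\geq(1-o(1))\,n_ku_k\,z\mathrm e^{-nz}$ and
\[
g_{k+1}(1)=1+(d+o(1))\,\rho\,n_ku_k+O(1/n_k).
\]
\end{Lemma}

The following lemma turns a gain into a short interval of rates. It is a parameter selection by nested intervals, a familiar device in one-dimensional dynamics, and it needs no monotonicity in $\lambda$.

\begin{Lemma}\label{lem:zoom}
Fix $C_1,\dots,C_k$ and a compact interval $I\subset[\Lambda,1.1\Lambda]$. Suppose that $\phi(\lambda):=\lambda g_{k+1}(1)$ satisfies $\max_I\phi-\min_I\phi\geq\Lambda\Delta$, and let $1/\Lambda\leq w\leq\Delta/6$. Then there are an integer $C_{k+1}$ and a compact interval $I'\subset I$, with $|I'|\leq12w|I|/\Delta$, on which $t_{k+1}$ takes every value in $[1-2w,1]$. In particular, $t_{k+1}$ maps some compact subinterval of $I'$ onto $[1-2w,1-w]$.
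\end{Lemma}

\pf{Proposition \ref{prop:lower}}
\emph{Step 1: the first $k_2$ levels.} For $k\leq J$ take $C_k:=\lfloor4\Lambda\rfloor$. By \eqref{eq:slope}, $t_k\geq1$ for all $\lambda\in[\Lambda,1.1\Lambda]$. For $J<k\leq k_2$, $k\neq k_1$, take $C_k:=\lfloor0.8\Lambda\rfloor$. By Lemma \ref{lem:gain}$(i)$, we have $t_k\in[0.7,0.9]$ at every such rate for which the schedule is followed up to level $k-1$.

At level $k_1$ we have $\lambda g_{k_1}(1)=(1+o(1))\lambda$ on $[\Lambda,1.1\Lambda]$. Apply Lemma \ref{lem:zoom} with $\Delta=1/20$ and $w=w_{k_1}$. It gives $C_{k_1}$ and an interval of length $O(\Lambda\rho^{1/4})$, which we call $I_{k_2}$. On this interval the schedule is followed up to level $k_2$, and $u_{k_2}$ takes both values $w_{k_2}$ and $2w_{k_2}$.

\emph{Step 2: amplification.} Let $k\geq k_2$. Suppose that, on an interval $I_k\subset I_{k_2}$, the schedule is followed up to level $k$ and $u_k$ takes both values $w_k$ and $2w_k$. We have $\rho n_kw_k=\rho^{1/8}$ and $1/n_k\leq\rho^{9/8}$. So, by Lemma \ref{lem:gain}$(ii)$, $g_{k+1}(1)$ takes on $I_k$ the values
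\[
1+(d+o(1))\rho^{1/8}\qquad\text{and}\qquad1+(2d+o(1))\rho^{1/8}.
\]
Since $|I_k|=o(\Lambda\rho^{1/8})$, Lemma \ref{lem:zoom} applies with $\Delta=\rho^{1/8}$ and $w=w_{k+1}\geq d^{-2N}\geq1/\Lambda$. It gives $C_{k+1}$ and an interval $I_{k+1}$ with the same properties at level $k+1$, and
\[
|I_{k+1}|\leq\frac{12}{\rho\,n_{k+1}}\,|I_k| .
\]

Let $R:=\lceil\ell^4\rceil$, and iterate up to level $k_3:=\lceil N\rceil+R$. In the interval $I'$ given by the last application of Lemma \ref{lem:zoom}, choose $\lambda_0$ with $t_{k_3}=1$ and $\lambda_1$ with $t_{k_3}=1-w_{k_3}$. For large $\Lambda$,
\[
\log_d\frac{|\lambda_1-\lambda_0|}{\Lambda}\leq-\sum_{j=k_2+1}^{k_3}(j-1)+O(N\ell^3)=-\frac{k_3^2}2+O(N\ell^3)\leq-\frac{N^2}2-\frac{NR}2 .
\]
Since $d^{N^2}=\Lambda$, this says that
\begin{equation}\label{eq:close}
|\lambda_1-\lambda_0|\leq\sqrt\Lambda\,d^{-NR/2}.
\end{equation}

\emph{Step 3: the two predictions.} Let $K:=k_3+R+1$. For $k_3<k<K$ take $C_k:=\lceil\lambda_1g_k(3/4)\rceil$, with $g_k$ computed at the rate $\lambda_1$. Note that $3/4-o(1)\leq g_k(3/4)\leq7/4$. Finally take $C_K:=\lfloor4\Lambda\rfloor$. All the sizes lie in $[\Lambda/2,4\Lambda]$, so all the $t_k$ are at most $4/q$.

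With probability at least $1-d^{R+1}\exp(-an_{k_3}/N)=1-o(1)$, every cache of level $k_3$ receives a request before age $1/N$. Call this event $\mathcal E$.

At the rate $\lambda_0$, a cache of level $k_3$ misses only its first request. So on $\mathcal E$ every set $\cA_v$ above that level is a non-empty subset of $[0,1/N]$. For $k>k_3$ it follows that $g_k(\tau)=\tau+o(1)$ on bounded sets, and that $t_k=C_k/\lambda_0+o(1)\geq1/2$. No cache has more than two misses, and therefore
\begin{equation}\label{eq:pred0}
\hat\mu_{K-1}\to1,\qquad\hat\mu_K\to1,\qquad\hat p_K\to1-\frac1d,\qquad t_K=\frac{4\Lambda}{\lambda_0}+o(1).
\end{equation}

At the rate $\lambda_1$ we have $t_k=3/4+o(1)$ for $k_3<k<K$. Lemma \ref{lem:gain}$(ii)$ gives $m_{k_3}(z)\geq\mathrm e^{-nz}$. A cache of level $K-1$ has $d^R$ descendants of level $k_3$, which are independent given $Z$, and $d^R\mathrm e^{-nz}\to\infty$ for each fixed $z$. By dominated convergence, with probability $1-o(1)$ one of these descendants has a late miss.

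On $\mathcal E$, all the misses of level $k_3$ lie in $[0,1/N]\cup[1-1/N,1]$. A cache of level $k\in(k_3,K)$ then misses exactly its earliest request in each of these two intervals. So, with probability $1-o(1)$, each cache of level $K-1$ has one miss in each interval. It follows that $g_K(\tau)=\tau+1+o(1)$ for $1\leq\tau\leq4$, and
\begin{equation}\label{eq:pred1}
\hat\mu_{K-1}\to2,\qquad\hat\mu_K\to1,\qquad\hat p_K\to1-\frac1{2d},\qquad t_K=\frac{4\Lambda}{\lambda_1}-1+o(1).
\end{equation}

\emph{Step 4: the true network.} By Lemma \ref{lem:tv} and \eqref{eq:close},
\[
\max_{k\leq K}|\mu_k(\lambda_0)-\mu_k(\lambda_1)|\leq d^{2N}V\sqrt{2N+2}\;d^{-NR/2}\to0 .
\]
Hence also $p_K(\lambda_0)-p_K(\lambda_1)\to0$. Comparing \eqref{eq:pred0} with \eqref{eq:pred1} gives the first two inequalities. For the third, take $s:=t_K(\lambda_0)-1/2=t_K(\lambda_1)+1/2+o(1)$. By Lemma \ref{lem:tv}, $\PP_{\lambda_0}(T_K\leq s)+\PP_{\lambda_1}(T_K>s)\geq1-o(1)$, so one of the two terms is at least $1/2-o(1)$.
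\eop

\pf{Lemma \ref{lem:gain}}
\emph{Upper bound on $m_k$.} Since $t_J\geq1$, a miss at level $k$ is the first request in its subtree of level $J$. For $k<k_1$ this gives $m_k(z)\leq n_{k_1}\mathrm e^{-an/2}=\rho^{1/6+o(1)}$.

Let $k\geq k_1$. Given $Z$, the probability that one of at most $d^{2N}$ caches of level $k_1$ has no request in $[0,1/2]$ is at most
\[
\nu:=d^{2N}\exp(-an_{k_1}/2)\leq d^{-2N}.
\]
Outside this event, a late miss is not the first request at any level $j\geq k_1$, so its age exceeds $1-u_k$. By the Slivnyak--Mecke theorem,
\begin{equation}\label{eq:mup}
m_k(z)\leq n_ku_k\,z\,\mathrm e^{-nz(1-u_k)}+\nu .
\end{equation}
For large $n$ the right-hand side is decreasing on $z\geq a$. As $n_ku_k\leq2\rho^{-7/8}$, it is at most $\rho^{1/8+o(1)}$. This proves the first claim of $(i)$.

Now let $v$ have level $k+1$. The set $\cA_v$ is empty with probability at most $\mathrm e^{-an_k}$. Its points are late misses of the children or first requests of their subtrees, and the sum of the ages of the latter has mean at most $d/(an_k)$. When $\cA_v$ is non-empty, $\tau\leq\mathrm{Leb}(\cA_v+[0,\tau])\leq\tau+\max\cA_v$. The second claim of $(i)$ follows.

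\emph{Lower bound on $m_k$.} Put $b_j:=\sqrt n/n_j$. For $J<j\leq k$ the schedule gives
\[
n_j(1-t_j)\geq\min\{n/10,\ \rho^{-1/12}/d\}\geq n^{3/4}.
\]
Hence every $x\in\big(1-(1-n^{-1/4})u_k,\,1\big)$ satisfies
\begin{equation}\label{eq:margin}
x-t_j>n^{-1/4}(1-t_j)\geq b_j,\qquad J<j\leq k .
\end{equation}
Add a request at such an age $x$ at a leaf, and let $v_j$ be the ancestor of level $j$ of this leaf. Consider the following events.
\begin{itemize}
\item[(a)] The subtree of $v_J$ has no request before $x$.
\item[(b)] For $J\leq j<k$, each sibling of $v_j$ has exactly one miss, and its age is less than $b_{j+2}$.
\end{itemize}
Given $Z=z$, these events are independent, and (a) has probability at least $\mathrm e^{-nz}$. A given sibling violates (b) with probability at most $\exp(-a\sqrt n/d^2)+m_j(z)=o(1/N)$, by $(i)$. So (b) has probability $1-o(1)$.

On these events we claim that, for $J\leq j\leq k$, $x\in\cM_{v_j}$ and all earlier points of $\cM_{v_j}$ are less than $b_{j+1}$. For $j=J$ this follows from (a). If it holds for some $j<k$, then the requests at $v_{j+1}$ before $x$ all lie in $[0,b_{j+1})$, and $x$ is a miss by \eqref{eq:margin}. Only the first of those earlier requests is a miss. It is less than $b_{j+2}$ by (b), since $v_j$ has a sibling. This proves the claim.

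The mean number of late misses at level $k$ equals $m_k(z)$. Integrating over $x$ and summing over the $n_k$ leaves, the Slivnyak--Mecke theorem gives the first claim of $(ii)$.

\emph{The value of $g_{k+1}(1)$.} Since $nu_k\to0$, splitting according to whether $Z\leq2a$ gives
\[
\EE[Z\mathrm e^{-nZ(1-u_k)}]\leq\mathrm e^{2anu_k}\rho+\EE[Z]\,\mathrm e^{-2an(1-u_k)}=(1+o(1))\rho .
\]
Also $n_ku_k\geq1$ and $\nu=o(\rho)$. So \eqref{eq:mup} and the lower bound yield $\EE[m_k(Z)]=(1+o(1))\rho n_ku_k$. By $(i)$, the probability that some child of $v$ has a late miss is
\[
\EE\big[1-(1-m_k(Z))^d\big]=(d+o(1))\rho n_ku_k .
\]
For a non-empty set $\cA_v\subset[0,1]$ we have $\mathrm{Leb}(\cA_v+[0,1])=1+\max\cA_v-\min\cA_v$. If some child has a late miss, then $\max\cA_v\in(1-u_k,1]$, except on an event of probability at most $\nu\leq1/n_k$. Otherwise $\max\cA_v$ is the first request in the subtree of a child, as $\min\cA_v$ always is. These first requests, and the event $\cA_v=\emptyset$, contribute $O(1/n_k)$. This completes the proof of $(ii)$.
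\eop

\pf{Lemma \ref{lem:zoom}}
By Lemma \ref{lem:cont} and \eqref{eq:slope}, $\phi$ is continuous and $\phi\leq2.2\Lambda$. In particular $w<1/2$. Cut $I$ into $\lfloor\Delta/(6w)\rfloor\geq\Delta/(12w)$ equal intervals. On one of them, say $I'$, the oscillation of $\phi$ is at least $6\Lambda w$. Put $C_{k+1}:=\lceil\min_{I'}\phi\rceil$.

At a point where $\phi$ attains its minimum on $I'$, we have $t_{k+1}\geq1$. At a point where it attains its maximum, the concavity of $g_{k+1}$ gives
\[
\lambda g_{k+1}(1-2w)\geq(1-2w)\phi\geq C_{k+1}-1+6\Lambda w-4.4\Lambda w\geq C_{k+1},
\]
so $t_{k+1}\leq1-2w$. The claims follow from the continuity of $t_{k+1}$.
\eop

\section{Networks of caches: the case of caches in series}

For $d=1$ there is no growing gain $n_k$, and Proposition \ref{prop:upper} covers lines whose length is a small multiple of $\log\lambda$. This order cannot be improved, and the multiple cannot be chosen independently of the model. Here the error appears in the ``hit'' probability $1-\mu_K/V$ of the whole network.

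\begin{Proposition}\label{prop:line}
Let $d=1$ and $\eta>0$. There is a bounded deterministic profile satisfying \eqref{eq:H} with the following property. For every large integer $C$ there are a line of $K=\lfloor\eta\log C\rfloor$ caches, with $C_1=C$ and $C_2=\dots=C_K$, and a rate $\lambda$, such that all the $t_k$ lie in $[1/2,3]$ and
\[
|\mu_K-\hat\mu_K|/V\geq0.09 .
\]
\end{Proposition}

\noindent{\it Proof.}
Take $h:=\omega^{-2}\ind_{[0,\omega^2]}+\omega^{-1}\ind_{[1,1+\omega]}$, with $\omega>0$ small. Then $V=2$ and $q=1-\mathrm e^{-2}$. When both intervals contain requests, let $y\leq y'$ be the first and the last request in the first interval, and let $x$ be the first request in the second. If all characteristic times are at least $1/2$, then
\[
\hat\mu_k=F\big(t_1,\max_{j\leq k}t_j\big),\qquad
F(s,t):=q+\PP(x\text{ and }y\text{ exist},\ x-y'>s,\ x-y>t).
\]
The function $F$ is non-increasing in both variables. Put $F_0:=F(1,1)\leq2$. For small $\omega$,
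\[
F_0-q\geq(1-\mathrm e^{-1})(\mathrm e^{-\omega}-\mathrm e^{-1})\geq0.39 .
\]
Considering the contents with exactly one request in each interval, we also get
\begin{equation}\label{eq:F}
F_0-F(1,1+s)\geq\mathrm e^{-2}s/\omega,\qquad0\leq s\leq\omega/2 .
\end{equation}
We choose $\omega$ so small that $G:=1/(2\mathrm e^2\omega)$ satisfies $G>2$ and $\log G\geq1/\eta$.

Let $\lambda_1:=C/g_1(1)$ and $C_2:=\lfloor\lambda_1F_0\rfloor$. At this rate $t_1=1$, and $g_2(\tau)=\tau F_0$ for $\tau\leq1$, so $t_2\in[1/2,1]$. As in Proposition 4.1 of \cite{LT}, the second cache is predicted to have no ``hit''. The same then holds for all later caches, and $\hat\mu_K(\lambda_1)=F_0$.

Let $\epsilon:=C^{-2/3}$ and $\lambda_0:=\lambda_1/(1+2\epsilon)$. At this rate $t_1>1$. Since $g_{k+1}(\tau)\leq\tau\hat\mu_k$, for large $C$ we have $t_{k+1}\geq(1+\epsilon)F_0/\hat\mu_k$. Put $s_k:=\max_{j\leq k}t_j-1$. By induction, all the $t_k$ exceed $1$ and $\hat\mu_k\leq F(1,1+s_k)$. So \eqref{eq:F} gives
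\[
s_{k+1}\geq\max\{\epsilon,(F_0-\hat\mu_k)/2\}\geq\max\big\{\epsilon,\ G\min\{s_k,\omega/2\}\big\}.
\]
Hence $s_k>\omega$ for $k\geq\frac23\eta\log C+4$, and $\hat\mu_K(\lambda_0)=q$. At both rates, $t_k\leq C_k/(q\lambda)\leq3$.

The two predictions differ by at least $0.39$. By Lemma \ref{lem:tv}, the true values differ by $O(C^{-1/6}\sqrt{\log C})$. So $|\mu_K-\hat\mu_K|\geq0.18$ for one of the two rates.
\eop

\section{Failure for a positive fraction of the arrival rates}

So far the arrival rate has been chosen together with the sizes. The next result shows that, at logarithmic depth, the failure need not be confined to a narrow window of rates.

\begin{Proposition}\label{prop:robust}
Let $d\geq2$ and $\Gamma>1$. There are an SNM satisfying \eqref{eq:H}, with $h\leq1$, and a constant $c>0$ with the following property. For every large $\Lambda$ there are a tree of depth $K=O(\log\Lambda)$, with fixed sizes, and a set of rates in $[\Lambda,2\Lambda]$ of Lebesgue measure at least $c\Lambda$, at which all the $t_k$ lie in $[1/2,2]$ and
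\[
\max\{\mu_K/\hat\mu_K,\ \hat\mu_K/\mu_K\}\geq\Gamma .
\]
\end{Proposition}

The idea is to make the recursion \eqref{eq:che} act as a successive-approximation analog-to-digital converter. Its output then depends on a digit of $\lambda$ that is too fine for the LRU network to detect.

\medskip\noindent{\it Proof.}
\emph{The model.} Fix an integer $M\geq5\Gamma^2$ and put $\omega:=1/(8M)$. The mark is a type $j\geq0$. Type $j\geq1$ has probability $\pi_j:=(2/3)^j/128$, and type $0$ has probability $63/64$. Define
\[
P_1:=1,\qquad Q_j:=P_j+8\pi_j,\qquad P_{j+1}:=Q_j+8\pi_j .
\]
These numbers increase to $5/4$. The \emph{skeleton} of type $j\geq1$ is $\{0,P_j,P_j+Q_j\}$, and that of type $0$ is $\{0,\frac32,\dots,\frac32(M-1)\}$. The profile is the indicator of the union of the \emph{boxes} $[s,s+\omega]$, with $s$ in the skeleton. We consider rates in $[\Lambda,(1+\eta)\Lambda]$, where $\eta\leq\min\{1/20,2\pi_1/M\}$ is a small constant.

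\emph{Synchronization.} Let $k_0$ be the first level with $n_{k_0}\geq\Lambda^2$. As long as the characteristic times lie in $[1/2,0.9]$, the ideal misses of a cache are the first requests of its subtree in each box, so the functions $g_k$ do not depend on $\lambda$. For $k\leq k_0$ take $C_k:=\lceil\Lambda g_k(3/4)\rceil$. By \eqref{eq:slope}, the times do lie in this range if $\eta$ is small enough.

The tree will have depth $O(\log\Lambda)$. So, except with probability at most $d^KM\mathrm e^{-\Lambda}\leq1/\Lambda$, every cache of level $k_0$ has one ideal miss in each box, within $1/\Lambda$ of the start of the box.

Above level $k_0$ we apply the rule for $\cM_v$ in \eqref{eq:che} to the skeletons themselves, and speak of \emph{reduced} skeletons. Suppose that each characteristic time used so far is at least $1/2$ and, above level $k_0$, differs by more than $1/\Lambda$ from all gaps of the skeletons to which it is applied. By induction, outside the exceptional event, the ideal misses of a cache consist of one point within $1/\Lambda$ of each point of the reduced skeleton. Hence the next level $k$ has
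\begin{equation}\label{eq:gamma}
g_k(\tau)=\gamma(\tau)+O(1/\Lambda),\qquad\tau\leq2,
\end{equation}
where $\gamma(\tau)$ is the mean measure of the reduced skeleton plus $[0,\tau]$. The slope of $\gamma$ lies between $1$ and $M$.

\emph{The stages.} Let $r$ be the first index with $\pi_r\leq\Lambda^{-2/3}$. We add $r$ stages of two levels each. Before stage $j$, each type $1\leq i<j$ will have been reduced to $\{0\}$ or to $\{0,P_i+Q_i\}$, and the other types will be intact. Let $\beta_j\in[1,M]$ be the mean number of skeleton points at that moment, and put $y_j:=\lambda\beta_j/\Lambda$. With $\alpha_1:=\beta_1$ and $\alpha_{j+1}:=\alpha_j-1.2\pi_j$, we maintain
\begin{equation}\label{eq:inv}
\alpha_j\leq y_j\leq\alpha_j+2\pi_j .
\end{equation}
This holds for $j=1$ by the choice of $\eta$.

The first level of stage $j$ has size $\lceil\Lambda P_j\theta_j\rceil$, where $\theta_j\in[\alpha_j+0.9\pi_j,\alpha_j+1.1\pi_j]$ will be chosen below. All gaps are at least $P_j$, so $\lambda\gamma(P_j)=\Lambda P_jy_j$. By \eqref{eq:gamma}, the characteristic time $t$ of this level satisfies $|t-P_j|\leq2\pi_j$. Put $\Delta:=\pi_r/(120M)$, and call the stage \emph{clear} if $|\theta_j-y_j|\geq M\Delta$. In that case, since $\Lambda\Delta\to\infty$, $t-P_j$ has the sign of $\theta_j-y_j$ and $|t-P_j|>1/\Lambda$. So type $j$ loses its middle point if $y_j<\theta_j$, and nothing changes otherwise.

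The second level has size $\lceil\Lambda S_j\alpha_j\rceil$, where $S_j:=Q_j+4\pi_j$. In both cases $S_j(\beta_j-\pi_j)\leq\gamma(S_j)\leq S_j\beta_j$. So, by \eqref{eq:gamma} and \eqref{eq:inv}, the characteristic time is within $3\pi_j$ of $S_j$, and lies in $[Q_j+\pi_j,P_{j+1}-\pi_j]$. If type $j$ is intact, it is now reduced to $\{0\}$. If it has lost its middle point, its remaining gap exceeds $2$ and nothing changes. Therefore, after a clear stage,
\[
y_{j+1}=y_j-\frac\lambda\Lambda\,\pi_j\quad\text{if }y_j<\theta_j,\qquad\quad
y_{j+1}=y_j-\frac\lambda\Lambda\,2\pi_j\quad\text{if }y_j>\theta_j .
\]
In both cases $y_{j+1}-\alpha_j\in[-1.2\pi_j,0.1\pi_j]$. As $1.3\pi_j\leq2\pi_{j+1}$, this gives \eqref{eq:inv} for $j+1$.

\emph{The root.} After $r$ clear stages, $\gamma(3/2)=\frac32\beta_{r+1}-\sum_{i>r}\pi_i(3-P_i-Q_i)$, and the sum lies in $[0,2\pi_r]$. So
\[
\psi(\lambda):=\frac{\lambda}{\Lambda}\,\gamma(3/2)\ \in\ \Theta:=\big[\tfrac32\alpha_{r+1}-3\pi_r,\ \tfrac32\alpha_{r+1}+3\pi_r\big].
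\]
The root, at level $K:=k_0+2r+1$, has size $\lceil\Lambda\theta\rceil$ with $\theta\in\Theta$. Then $t_K=3/2+o(1)$. If $\theta\geq\psi(\lambda)+\Delta/3$, type $0$ is reduced to one point and $\hat\mu_K\leq2$. If $\theta\leq\psi(\lambda)-\Delta/3$, type $0$ stays intact and $\hat\mu_K\geq M/2$.

\emph{Choice of the sizes.} Choose $\theta_1,\dots,\theta_r,\theta$ independently and uniformly in their ranges. Fix $\lambda\in[\Lambda,(1+\eta/2)\Lambda]$ and put $\lambda':=\lambda+\Lambda\Delta$. While the two rates produce the same reduced skeletons, their values of $y_j$ differ by at most $M\Delta$. So stage $j$ is clear for both, with the same outcome, unless $|\theta_j-y_j(\lambda)|\leq2M\Delta$. The probability that this exception ever occurs is at most
\[
\sum_{j\leq r}\frac{4M\Delta}{0.2\pi_j}\leq\frac{60M\Delta}{\pi_r}=\frac12 .
\]
If it does not occur, then $\psi(\lambda')-\psi(\lambda)\geq\Delta$, and $\theta$ falls in the middle third of $[\psi(\lambda),\psi(\lambda')]$ with probability at least $\Delta/(18\pi_r)$. Thus, with probability at least $1/(4320M)$, all characteristic times at both rates lie in $[1/2,2]$ and
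\begin{equation}\label{eq:pair}
\hat\mu_K(\lambda)\leq2,\qquad\hat\mu_K(\lambda')\geq M/2 .
\end{equation}
By Fubini's theorem, for some choice of the sizes this holds on a set $\mathcal S$ of rates $\lambda$ of measure at least $\eta\Lambda/(8640M)$.

\emph{The true network.} The number of untagged contents with a box meeting a given box of the tagged content is Poisson, with mean at most $2\lambda M\omega\leq\Lambda/2$. Moreover $C_K\geq\Lambda$. So, except with probability exponentially small in $\Lambda$, uniformly in its own type and requests, the tagged content has at most one miss per box at the root. Since $n_K$ is polynomial in $\Lambda$, truncating its number of misses at $M$ changes $\mu_K$ by $o(1)$. The coupling of Lemma \ref{lem:tv} and the bound $\lambda'-\lambda\leq\Lambda^{1/3}$ then give
\[
|\mu_K(\lambda)-\mu_K(\lambda')|\leq M\Lambda^{1/3}\sqrt{(K+2)L/\Lambda}+o(1)=o(1).
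\]

Let $\lambda\in\mathcal S$. If the ratio in the statement were less than $\Gamma$ at both $\lambda$ and $\lambda'$, then \eqref{eq:pair} would give $\mu_K(\lambda)<2\Gamma$ and $\mu_K(\lambda')>M/(2\Gamma)\geq2.5\Gamma$. This is impossible for large $\Lambda$. So the conclusion holds at $\lambda$ or at $\lambda+\Lambda\Delta$, and hence on a set of measure at least $\mathrm{Leb}(\mathcal S)/2$.
\eop

\noindent{\bf Remark 2.} The constant $c$ depends on $\Gamma$, and we have not tried to optimize it. We do not know whether a failure for a positive fraction of the rates can occur with the rectangular profile, or at depth $o(\log\Lambda)$.

\end{document}
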